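# Slow Consensus Improves Random Reshuffling in Distributed Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how the communication network affects the accuracy of random reshuffling when players seek a Nash equilibrium from consensus-based estimates of the joint action. Existing analysis counts the estimation error as a perturbation and gives an $O(\alpha^2)$ mean-square neighborhood for stepsize $\alpha$. We show that the estimates filter the sampling noise, and we determine the resulting worst-case error on every network. Each estimate averages past actions over a random delay. With $m$ samples per player, the error is of order $m\alpha^2$ times the probability that two independent delays differ by less than one epoch. If each player traverses one permutation forward and backward in turn, this probability is replaced by a discrepancy of the delay modulo $2m$. When consensus is as slow as the gradient updates, the two errors have orders $\alpha^3$ and $\alpha^{2r+2}$. Here $r$ is the least number of links that an action travels before it enters a gradient. No ordering of the samples has a larger exponent than $2r+2$. In particular, avoiding links between competitors raises the exponent from 4 to 6. The pseudo-gradient need only be Lipschitz and strongly monotone, and binding constraints are handled by a local correction of the transmitted action.

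## 1 Introduction

Nash equilibrium (NE) is the standard solution concept for networks of self-interested agents. When the agents can talk only to their neighbors, none of them observes the joint action, and each must respond to an estimate of it. This is the setting of NE seeking under partial-decision information.

Many algorithms have been developed for this setting. Ye and Hu [2] coupled gradient play with a leader-following consensus protocol. The method of [3] is based on ADMM, and [4] treats stochastic generalized games. Recently, Hu et al. [1] combined the consensus protocol with random reshuffling (RR), in which each player runs through its $m$ samples in a fresh random order in every epoch. They proved linear convergence to an $O(\alpha^2)$ mean-square neighborhood of the NE, where $\alpha$ is the stepsize.

Under full information, RR is well understood; see the survey [5]. After $K$ epochs its error is $\tilde O(1/(mK^2))$ for strongly convex [6] and strongly monotone [7] problems with Lipschitz gradients. For constant stepsizes this rate is tight [8], and no choice of permutations improves on $1/(mK)^2$ [9]. Faster rates require more smoothness or a different update. Li [10] obtained $\tilde O(1/(mK)^2+1/(mK^3))$ for Lipschitz Hessians. Rajput et al. [11] introduced forward–backward passes for quadratics, and Chae et al. [12] used such passes in an anchored extragradient method to reach $\tilde O(1/(mK^4))$, again for Lipschitz Hessians. The closest mechanism to ours is that of Shaw and Whalley [13]. For strongly convex minimization, they showed that momentum reduces the error of RR, and that momentum with forward–backward passes gives an error of order four in the stepsize.

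However, the effect of the network on this accuracy has not been determined. In [1], the gap between estimates and actions is a perturbation, and the error constant diverges as consensus slows down. Yet the error of RR arises because gradients are evaluated at points that oscillate within each epoch, and a slow estimate does not follow these oscillations. We therefore ask whether partial information makes reshuffling less accurate or more accurate, and which property of the network decides. Our contributions are as follows.

(1) We bound the error in terms of the delays of a random walk on the network, both for RR and for forward–backward passes. The bounds have absolute constants. We match them from below on every network, up to the square of the condition number.

(2) For slow consensus we obtain the rates $\tilde O(1/(mK^3))$ and $\tilde O(1/(mK^{2r+2}))$, where $r$ is a graph distance. They need no second derivatives, and for large $K$ they lie below the full-information lower bounds of [8, 9]. The exponents 3 and 4 are counterparts of the momentum effect in [13]. To our knowledge, the dependence on the graph and the exponents 6 and higher are new.

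(3) We prove that no ordering rule, even an adaptive one, improves the steady-state exponent $2r+2$.

The proofs borrow three devices: subtraction of the partial sums of the noise at equilibrium [6], a small-gain argument in exponentially weighted norms [14], and a kinked gradient that turns oscillation into bias [8].

**Notation.** Let $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\mathbf 1$ the all-one vector, and $\mathbb P_\Omega$ the projection onto $\Omega$. Inequalities between vectors are entrywise. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides powers of $\log(mK)$.

## 2 Problem Formulation

### 2.1 Noncooperative Game and Nash Equilibrium

There are $N\ge2$ players, each with $m\ge2$ samples. Player $i$ solves

$$\min_{x_i\in\Omega_i}\ \frac1m\sum_{\ell=1}^m f_i(x_i,x_{-i};\ell).$$

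Actions may be vectors. Write $F_i(x;\ell)=\nabla_{x_i}f_i(x;\ell)$, let $F_i(x)$ be its average over $\ell$, and let $F=\operatorname{col}(F_1,\dots,F_N)$.

**Assumption 1.** The set $\Omega=\Omega_1\times\dots\times\Omega_N$ is nonempty, closed and convex.

**Assumption 2.** There is a nonnegative matrix $\Lambda=(L_{ij})$ such that, for all $x,x',i,\ell$,

$$\|F_i(x;\ell)-F_i(x';\ell)\|\le\sum_jL_{ij}\|x_j-x_j'\|.$$

**Assumption 3.** $F$ is $\mu$-strongly monotone on $\Omega$, where $0<\mu\le L:=\|\Lambda\|$.

The game then has a unique NE $x_\star$ [15, Theorem 2.3.3]. With $g=F(x_\star)$, it satisfies $\langle g,x-x_\star\rangle\ge0$ for all $x\in\Omega$. Put $\kappa=L/\mu$ and

$$\sigma_j^2=\frac1m\sum_{\ell=1}^m\|F_j(x_\star;\ell)-g_j\|^2,\qquad \sigma=(\sigma_j)_{j\in[N]}.$$

We call $j\ne i$ a *competitor* of $i$ if $L_{ij}>0$.

### 2.2 Random Reshuffling and Mirrored Shuffling

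Step $\ell\in\{0,\dots,m-1\}$ of epoch $k$ takes place at time $t=km+\ell$, when player $i$ uses sample $\pi_i(t)$. An *ordering rule* is any rule under which every player uses each of its samples once per epoch. We focus on two rules.

- **Random reshuffling (RR).** Each player draws a fresh uniform permutation in every epoch.
- **Mirrored shuffling (MS).** Each player draws one uniform permutation, follows it in even epochs, and reverses it in odd epochs. This is the FlipFlop form of single shuffling [11].

The permutations of different players need not be independent. For the analysis we continue the rule to negative epochs: independently for RR, periodically for MS, and arbitrarily otherwise. For $t$ in epoch $k$, define

$$\xi_j(t)=F_j(x_\star;\pi_j(t))-g_j,\qquad S_j(t)=\sum_{s=km}^{t-1}\xi_j(s).$$

The noise sums to zero over each epoch. Hence $S_j(t+1)-S_j(t)=\xi_j(t)$ and $\|S_j(t)\|\le m\sigma_j$ for all $t$.

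## 3 Shuffling-Based Nash Equilibrium Seeking under Partial Decision Information

We first express the estimates through random delays and compute how much noise they retain. We then show that this quantity determines the decision error.

### 3.1 Communication Graph and Compact Dynamics

Let $A=(a_{ij})\ge0$, where $a_{ij}>0$ means that player $i$ receives messages from player $j$. Player $i$ keeps an estimate $y_{ij}$ of every action $x_j$, including its own. Write $y_i=\operatorname{col}(y_{i1},\dots,y_{iN})$.

**Assumption 4.** The graph of $A$ is strongly connected, and the consensus stepsize $w>0$ satisfies $w(\sum_sa_{is}+a_{ij})\le1$ for all $i,j$.

---

**Algorithm 1.** Shuffling with partial-decision information

*Require:* $x_0\in\Omega$, estimates $y_{ij}(0)$, stepsizes $\alpha,w$, and $\theta\in\{0,1\}$. Set $\nu_{i,0}=0$. In epoch $k=0,1,\dots$, player $i$ proceeds as follows.

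1. Set $x_{i,k}^0=x_{i,k}$.
2. For $\ell=0,\dots,m-1$ and $t=km+\ell$, transmit $y_i(t)$ and $b_i(t)=x_{i,k}^\ell+\theta\frac{\ell}{m}\nu_{i,k}$. Then update
$$x_{i,k}^{\ell+1}=x_{i,k}^\ell-\alpha F_i(y_i(t);\pi_i(t)),$$
$$y_{ij}(t+1)=y_{ij}(t)-w\Big[\sum_sa_{is}\big(y_{ij}(t)-y_{sj}(t)\big)+a_{ij}\big(y_{ij}(t)-b_j(t)\big)\Big],\quad j\in[N].$$
3. Set $x_{i,k+1}=\mathbb P_{\Omega_i}[x_{i,k}^m]$ and $\nu_{i,k+1}=x_{i,k+1}-x_{i,k}^m$.

---

With RR and $\theta=0$, this is the algorithm of [1] with constant stepsizes. When $g\ne0$, projecting once per epoch is known to cause a bias that is unrelated to sampling [10, 16]. The choice $\theta=1$ removes this bias by reusing the last projection step, in the spirit of the normal-map correction of [17]. The two versions coincide if the projection is never active.

Let $a^j$ be the $j$th column of $A$, and define

$$H_j=\operatorname{diag}(A\mathbf 1+a^j)-A,\qquad M_j=I-wH_j.$$

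The estimates of action $j$ obey

$$y_{\cdot j}(t+1)=M_j\,y_{\cdot j}(t)+w\,a^j\,b_j(t).\tag{1}$$

Consider a token that starts at node $i$. At each step, from node $u$, it stops with probability $wa_{uj}$, moves to $s$ with probability $wa_{us}$, and otherwise stays. The *delay* $T_{ij}\ge1$ is the step at which it stops. Put

$$p_{ij}(s)=\Pr(T_{ij}=s),\qquad \tau=\max_{i,j}\mathbb E\,T_{ij}.$$

**Lemma 1.** *Under Assumption 4,*

$$y_{ij}(t)=\sum_{s=1}^tp_{ij}(s)\,b_j(t-s)+\sum_u(M_j^t)_{iu}\,y_{uj}(0),\tag{2}$$

*where $M_j\ge0$ and $(M_j^t\mathbf 1)_i=\Pr(T_{ij}>t)$. Moreover, $\tau=\tau_0/w$ with $\tau_0<\infty$ depending only on $A$. For $1\le\gamma\le1+1/(2\tau)$,*

$$\sum_{t\ge0}\gamma^t\Pr(T_{ij}>t)\le2\tau,\qquad \mathbb E\,\gamma^{T_{ij}}\le2.\tag{3}$$

*Proof.* See Appendix A. ∎

### 3.2 The Noise Retained by the Estimates

Near the equilibrium, the sampling noise displaces the inner iterate of player $j$ by $-\alpha S_j(t)$. By (2), player $i$ perceives this displacement as $-\alpha\eta_{ij}(t)$, where

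$$\eta_{ij}(t)=(p_{ij}*S_j)(t):=\sum_{s\ge1}p_{ij}(s)S_j(t-s).$$

Let $T_{ij}'$ be an independent copy of $T_{ij}$, and define

$$Q_{ij}=\Pr\big(|T_{ij}-T_{ij}'|<m\big),\qquad D_{ij}=\sum_{n=1}^{m-1}\frac{\big|\mathbb E\,e^{\mathrm i\pi nT_{ij}/m}\big|^2}{n^2}.$$

The number $Q_{ij}$ is small when the delay is spread over many epochs. The number $D_{ij}$ is small when the delay is nearly uniform modulo $2m$. It is a truncated form of the squared diaphony [18]. We write $\Phi_{ij}=Q_{ij}$ for RR and $\Phi_{ij}=D_{ij}$ for MS.

**Lemma 2.** *For RR and MS, $\mathbb E\|\eta_{ij}(t)\|^2$ is $2m$-periodic in $t$. Its maximum is at most $m\sigma_j^2\Phi_{ij}$, and its average is at least $m\sigma_j^2\Phi_{ij}/320$. For MS, every realization also satisfies $\|\eta_{ij}(t)\|^2\le m^2\sigma_j^2D_{ij}$.*

*Proof.* See Appendix B. ∎

The next lemma shows that, apart from a transient, the sampling noise affects the decisions only through $\eta$. Let $Y_j=\max_u\|y_{uj}(0)-x_{j,0}\|$ and

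$$R=\|x_0-x_\star\|+\|Y\|+(\|g\|+\|\sigma\|)/L.$$

**Lemma 3.** *There is an absolute constant $c_0\in(0,1/4]$ with the following property. Suppose Assumptions 1–4 hold and*

$$0<\alpha(m+\tau)\le c_0\,\mu/L^2.\tag{4}$$

*Consider any ordering rule with $\mathbb E\|\eta_{ij}(t)\|^2\le n_{ij}^2$ for all $t\ge0$, where $n_{ij}\ge0$. Then, for all $K$,*

$$\mathbb E\|x_K-x_\star\|^2\le C\Big[R^2e^{-\mu m\alpha K/2}+\frac{\alpha^2}{\mu^2}\sum_i\Big(\sum_jL_{ij}n_{ij}\Big)^2+(1-\theta)\kappa^2m^2\alpha^2\|g\|^2\Big].$$

*Moreover, all actions and estimates are bounded, uniformly over time and over sample orders.*

*Proof.* See Appendix C. ∎

### 3.3 Constant-Stepsize Convergence

Define

$$\Gamma^2=\sum_i\Big(\sum_jL_{ij}\,\sigma_j\sqrt{\Phi_{ij}}\Big)^2\ \le\ L^2\|\sigma\|^2\max_{L_{ij}>0}\Phi_{ij}.\tag{5}$$

**Theorem 1.** *Suppose Assumptions 1–4 and (4) hold. For RR and for MS,*

$$\mathbb E\|x_K-x_\star\|^2\le C\Big[R^2e^{-\mu m\alpha K/2}+\frac{m\alpha^2\,\Gamma^2}{\mu^2}+(1-\theta)\kappa^2m^2\alpha^2\|g\|^2\Big].$$

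*For MS with arbitrary fixed permutations, the same bound holds with $m\Gamma^2$ in place of $\Gamma^2$.*

*Proof.* Insert the upper bounds of Lemma 2 into Lemma 3. ∎

Full information corresponds to zero delay, for which $Q_{ij}=1$ and the middle term has the familiar order $m\alpha^2$. Since $Q_{ij}\le1$, no network increases this order. A constant delay also has $Q_{ij}=1$, so any gain comes from the spread of the delay.

We next show that $\Gamma$ is the right quantity for every network, interaction matrix and noise profile.

**Theorem 2.** *Let $m$ be even, $\mu>0$, $\sigma\ge0$, and let $\Lambda\ge0$ satisfy $L_{ii}\ge3\mu$ for all $i$. The game with $\Omega_i=\mathbb R$ and*

$$F_i(x;\ell)=2\mu x_i-\frac\mu L\sum_jL_{ij}|x_j|+(-1)^\ell\sigma_i\tag{6}$$

*satisfies Assumptions 1–3 with these parameters, and $x_\star=g=0$. Under Assumption 4 and (4), both RR and MS satisfy*

$$\limsup_{k\to\infty}\mathbb E\|x_k-x_\star\|^2\ge c\,\frac{m\alpha^2\,\Gamma^2}{L^2}.$$

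*Proof.* See Appendix D. ∎

The costs in Theorem 2 are obtained by integrating (6) in $x_i$. The iterates are bounded, so the theorem also holds on sufficiently large compact intervals.

**Remark 1.** Sampling with replacement has no such gain. Take $F_i(x;\ell)=x_i+(-1)^\ell$, $m$ even, $\Omega_i=\mathbb R$ and $\alpha\le1$. Let $X$ be the upper limit of the root-mean-square inner iterate of player $i$. By (2), the same quantity for $y_{ii}$ is at most $X$. Summing $n$ updates with independent samples gives $\alpha\sqrt n\le(2+\alpha n)X$. The choice $n=\lceil1/\alpha\rceil$ yields $X^2\ge\alpha/16$ on every network.

### 3.4 Slow-Consensus Convergence

Define

$$r_{ij}=\min\{n\ge1:(A^n)_{ij}>0\},\qquad r=\min\{r_{ij}:L_{ij}>0\}.$$

For $i\ne j$, $r_{ij}$ is the number of links from $j$ to $i$. For $i=j$, it is the length of the shortest round trip.

**Lemma 4.** *Under Assumption 4,*

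$$\frac{m}{8(m+\tau)}\le Q_{ij}\le2mw\max_ua_{uj}.\tag{7}$$

*There is a constant $C_A$, depending only on $A$, such that $mw\le1/C_A$ implies*

$$C_A^{-1}(mw)^{2r_{ij}}\le D_{ij}\le C_A(mw)^{2r_{ij}}.\tag{8}$$

*Proof.* See Appendix E. ∎

Both upper bounds shrink as consensus slows down, while the transient in Theorem 1 does not depend on $w$. We therefore take $w$ of the smallest order that (4) allows.

**Theorem 3.** *Suppose Assumptions 1–3 hold, the graph is strongly connected, and either $\theta=1$ or $g=0$. Set*

$$w=\beta\alpha,\qquad\beta=\frac{2\tau_0L^2}{c_0\mu},\qquad h=m\alpha.$$

*There are $h_0,C_1>0$, depending only on $A,\Lambda,\mu$, such that for $h\le h_0$,*

$$\mathbb E\|x_K-x_\star\|^2\le CR^2e^{-\mu hK/2}+\frac{C_1\|\sigma\|^2}{m}\times\begin{cases}h^3&\text{for RR},\\ h^{2r+2}&\text{for MS}.\end{cases}$$

*The game (6) with $\sigma=\mathbf 1$ attains both steady-state orders. If $h=4(r+1)\log(mK)/(\mu K)\le h_0$, the error after $K$ epochs is*

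$$\tilde O\Big(\frac1{mK^3}\Big)\ \text{ for RR},\qquad \tilde O\Big(\frac1{mK^{2r+2}}\Big)\ \text{ for MS}.$$

*Proof.* See Appendix E. ∎

**Theorem 4.** *Let $m,\mu,\Lambda$ be as in Theorem 2, and suppose every player is a competitor of some other player. Let $A$ and $w$ be as in Theorem 3. There are a coordinate vector $\sigma$ and constants $h_1,c_1>0$, depending only on $A,\Lambda,\mu$, with the following property. In the game (6) with $m\alpha\le h_1$, every ordering rule, including randomized and adaptive ones, satisfies*

$$\limsup_{k\to\infty}\mathbb E\|x_k-x_\star\|^2\ge c_1\,\alpha^{2r+2}.$$

*Proof.* See Appendix F. ∎

**Remark 2.** Like the lower bounds of [8, 9], these results concern incremental schemes, whose evaluation point moves at every step. Full-gradient and variance-reduced methods converge linearly, and we claim no advantage over them. Theorems 2 and 4 are worst-case statements over Lipschitz games, and smoother games may have smaller errors.

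## 4 Examples

We evaluate the bounds analytically on three types of network, with $\theta=1$ or $g=0$.

### 4.1 Ring and Complete Graphs with Standard Weights

The experiments in [1] use a ring with Metropolis weights. With edge weights $1/3$ and $w=1$, we have $p_{ii}(2)=2/9$, so $Q_{ii}\ge4/81$. The worst-case error of RR therefore has the full-information order $m\alpha^2$.

On the complete graph with unit weights and $w=1/N$, conditioning on the token's first step gives $\tau=N(N+1)/(N-1)$. By (7), every $Q_{ij}$ has order $\min\{1,m/N\}$. For $N\gg m$ and stepsizes satisfying (4), the standard weights already reduce the worst-case error by a factor of order $N/m$.

### 4.2 Avoiding Links between Competitors

Let $N\ge5$ be odd, and let the competitors of player $i$ be $i\pm1$ modulo $N$. If the players communicate along the edges $\{i,i+1\}$, then $r=1$. If they use the edges $\{i,i+2\}$, then $r=2$. With slow consensus, the worst-case error of MS has order $h^4/m$ on the first network and $h^6/m$ on the second.

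Both networks are cycles of length $N$, with the same spectrum and the same communication cost. A bound that depends on the network only through its contraction factor, as in [1], cannot distinguish them.

### 4.3 Directed Cycles

On an undirected graph, a player's own action returns after two links, so 6 is the largest exponent. Directed graphs have no such limit. Let the only competitor of player $i$ be $i+1$, and let $i$ receive messages only from $i-1$. Then $r=N-1$, and MS has the rate $\tilde O(1/(mK^{2N}))$. Reversing all links reduces the exponent to 4.

## 5 Conclusion

This paper determined how consensus-based estimates affect the worst-case accuracy of shuffled gradient play. The estimates average out the oscillation that sampling without replacement creates within each epoch. For RR, the remaining error is governed by the concentration of the information delay. For mirrored shuffling, it is governed by the distribution of that delay modulo two epochs. With slow consensus, the exponents are 3 and $2r+2$, and the latter is optimal among all ordering rules. It remains open to close the factor $\kappa^2$ between Theorems 1 and 2, to find the sharp law for smooth games, and to treat time-varying networks and stepsizes.

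## Appendix

### A Proof of Lemma 1

By Assumption 4, $M_j\ge0$, and its $u$th row sums to $1-wa_{uj}$. It is thus the transition matrix of the token before it stops. Hence $\Pr(T_{ij}>t)=(M_j^t\mathbf 1)_i$ and $p_{ij}(s)=w(M_j^{s-1}a^j)_i$. Unrolling (1) gives (2).

By strong connectivity, the token can stop from every starting node. So $M_j$ has spectral radius below one, and

$$v:=(\mathbb E\,T_{ij})_i=(I-M_j)^{-1}\mathbf 1=w^{-1}H_j^{-1}\mathbf 1.$$

This proves $\tau=\tau_0/w$. Next, $M_jv=v-\mathbf 1\le(1-1/\tau)v$ and $\gamma(1-1/\tau)\le1-1/(2\tau)$. Therefore

$$\sum_{t\ge0}\gamma^tM_j^t\mathbf 1=v+(\gamma-1)\sum_{t\ge0}\gamma^tM_j^{t+1}v\le2v.$$

Finally, $\mathbb E\gamma^{T_{ij}}=1+(\gamma-1)\sum_{t\ge0}\gamma^t\Pr(T_{ij}>t)\le2$. ∎

### B Proof of Lemma 2

We drop the indices $i,j$. For two distinct steps of one epoch, $\mathbb E\langle\xi(s),\xi(s')\rangle=-\sigma^2/(m-1)$. Hence

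$$\mathbb E\langle S(a),S(b)\rangle=\sigma^2\,\frac{a(m-b)}{m-1},\qquad0\le a\le b\le m.\tag{9}$$

*Random reshuffling.* Different epochs are independent and centered. Thus $\rho(t,t')=\mathbb E\langle S(t),S(t')\rangle$ lies in $[0,m\sigma^2/2]$ and vanishes when $|t-t'|\ge m$. For any delay distribution,

$$\mathbb E\|\eta(t)\|^2=\mathbb E\,\rho(t-T,t-T')\le\tfrac12m\sigma^2\Pr(|T-T'|<m),\tag{10}$$

and the left side is $m$-periodic.

Let $0\le d<m/2$ and $n=m-d\ge2$. By (9), the average of $\rho(t,t+d)$ over a period equals

$$\sigma^2\frac{n^3-n}{6m(m-1)}\ge\frac{m\sigma^2}{64}.$$

Partition the integers into blocks of length $\lceil m/2\rceil$, and let $q_u$ be the probability that $T$ lies in block $u$. If $|T-T'|<m$, the block indices differ by at most 2. By Cauchy–Schwarz,

$$Q\le5\sum_uq_u^2\le5\Pr(|T-T'|<m/2).$$

The last two displays give the lower bound.

*Mirrored shuffling.* Here $S$ is $2m$-periodic and $S(m+\ell)=-S(m-\ell)$. With $\omega_n=\pi n/m$, we can therefore write

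$$S(t)=\sum_{n=1}^{m-1}\hat S_n\sin(\omega_nt),\qquad\eta(t)=\sum_{n=1}^{m-1}\hat S_n\operatorname{Im}\big(e^{\mathrm i\omega_nt}\,\mathbb Ee^{-\mathrm i\omega_nT}\big).$$

The symmetric matrix with entries $a(m-b)/m$ for $1\le a\le b<m$ is the inverse of $\operatorname{tridiag}(-1,2,-1)$. The latter has eigenvalues $4\sin^2(\omega_n/2)$ and orthogonal eigenvectors $(\sin\omega_na)_a$ of squared norm $m/2$. By (9), $\mathbb E\langle\hat S_n,\hat S_{n'}\rangle=0$ for $n\ne n'$, and

$$\mathbb E\|\hat S_n\|^2=\frac{\sigma^2}{2(m-1)\sin^2(\omega_n/2)}\in\Big[\frac{2m\sigma^2}{\pi^2n^2},\ \frac{m\sigma^2}{n^2}\Big].$$

We used $n/m\le\sin(\omega_n/2)\le\pi n/(2m)$. The squared imaginary part in the expansion of $\eta$ is at most $|\mathbb Ee^{\mathrm i\omega_nT}|^2$, and its average over a period is half of this. Both mean-square bounds follow.

For every permutation, Parseval's identity gives

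$$m\sigma^2=\sum_{t=0}^{m-1}\|S(t+1)-S(t)\|^2=2m\sum_n\sin^2(\omega_n/2)\|\hat S_n\|^2\ge\frac2m\sum_nn^2\|\hat S_n\|^2.$$

Cauchy–Schwarz then yields $\|\eta(t)\|^2\le m^2\sigma^2D/2$. ∎

### C Proof of Lemma 3

Let $h=m\alpha$, $\gamma=e^{\alpha\mu/4}$ and $\lambda=\gamma^{2m}=e^{h\mu/2}$. Condition (4) gives $h\le\mu/(4L^2)$, $\lambda\le2$ and $\gamma\le1+1/(2\tau)$. Fix $K\ge1$. For a random sequence $u$, define

$$\|u\|_*^2=\alpha\mu\sum_{t=0}^{mK-1}\gamma^{2t}\,\mathbb E\|u(t)\|^2.$$

If $u$ vanishes at negative times, delaying it by $s$ steps multiplies this norm by at most $\gamma^s$. The constant sequence $1$ has norm at most $Z:=\sqrt2\,\lambda^{K/2}$.

Let $e_k=x_k-x_\star$. Let $\delta_k=x_k-x_{k-1}$ for $k\ge1$, and $\delta_0=-hg$. For $t$ in epoch $k\ge0$, set $e(t)=e_k$, $d_j(t)=\|\delta_{j,k}\|$, and

$$\Delta_i(t)=F_i(y_i(t);\pi_i(t))-F_i(x_\star;\pi_i(t)),\qquad \varepsilon_i(t)=F_i(y_i(t);\pi_i(t))-F_i(x_k;\pi_i(t)).$$

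For $t<0$, set $e(t)=e_0$ and $d=\Delta=\varepsilon=0$. Let $\bar\Delta_k$ and $\bar\varepsilon_k$ denote averages over epoch $k$. Since every sample is used once,

$$x_k^m=x_k-h(g+\bar\Delta_k),\qquad\bar\Delta_k=F(x_k)-g+\bar\varepsilon_k.$$

*Step 1: the decision error.* The projection satisfies

$$\langle\delta_{k+1}+h(g+\bar\Delta_k),\,x_{k+1}-z\rangle\le0\qquad\text{for all }z\in\Omega.$$

Put $G_k=\langle g,e_k\rangle\ge0$. Take $z=x_\star$ and $z=x_k$, and use $-2h\langle\bar\Delta_k,\delta_{k+1}\rangle\le\|\delta_{k+1}\|^2+h^2\|\bar\Delta_k\|^2$. This gives

$$\|e_{k+1}\|^2+2hG_{k+1}\le\|e_k\|^2-2h\langle\bar\Delta_k,e_k\rangle+h^2\|\bar\Delta_k\|^2,\tag{11}$$

$$\|\delta_{k+1}\|^2\le2h(G_k-G_{k+1})+h^2\|\bar\Delta_k\|^2.\tag{12}$$

Strong monotonicity and Young's inequality give $2\langle\bar\Delta_k,e_k\rangle\ge\frac32\mu\|e_k\|^2-\frac2\mu\|\bar\varepsilon_k\|^2$. Also $\|\bar\Delta_k\|^2\le2L^2\|e_k\|^2+2\|\bar\varepsilon_k\|^2$. So the right side of (11) is at most

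$$(1-h\mu)\|e_k\|^2+\frac{3h}\mu\|\bar\varepsilon_k\|^2.$$

Multiply by $\lambda^{k+1}$, use $\lambda(1-h\mu)\le1-h\mu/4$, and sum over $k<K$. Since $\lambda^k\le\gamma^{2t}\le2\lambda^k$ during epoch $k$, we obtain

$$\lambda^K\,\mathbb E\|e_K\|^2+\tfrac18\|e\|_*^2+2h\sum_{k=1}^K\lambda^k\,\mathbb EG_k\ \le\ U^2:=\|e_0\|^2+\frac6{\mu^2}\|\varepsilon\|_*^2.\tag{13}$$

In particular,

$$\|\Delta\|_*\le L\|e\|_*+\|\varepsilon\|_*\le CLU.\tag{14}$$

*Step 2: the increments.* Multiply (12) by $\lambda^k$ and sum by parts, using $\lambda^k-\lambda^{k-1}\le h\mu\lambda^k/2$ and (13). The result is

$$\sum_{k<K}\lambda^k\,\mathbb E\|\delta_{k+1}\|^2\le2hG_0+h\mu U^2+\frac h\mu\|\Delta\|_*^2.$$

We have $\|d\|_*^2\le2h\mu\sum_{k<K}\lambda^k\mathbb E\|\delta_k\|^2$ and $\mu G_0\le\|g\|^2+\mu^2U^2$. Together with (14), these give

$$\|d\|_*\le Ch\,(\|g\|+LU).\tag{15}$$

*Step 3: the estimates.* For $t=km+\ell\ge0$, let $v(t)=b(t)-x_k+\alpha S(t)$, and let $v(t)=0$ for $t<0$. Since $\nu_k-hg=\delta_k+h\bar\Delta_{k-1}$ for all $k\ge0$,

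$$v(t)=-\alpha\sum_{s=km}^{t-1}\Delta(s)+\theta\frac\ell m\big(\delta_k+h\bar\Delta_{k-1}\big)-(1-\theta)\ell\alpha g.$$

Only the last $2m$ values of $\Delta$ occur here, each with weight at most $\alpha$. Thus

$$\|v\|_*\le4h\|\Delta\|_*+\|d\|_*+(1-\theta)h\|g\|Z.\tag{16}$$

Formula (2) can be rewritten as

$$y_{ij}-x_{\star,j}=p_{ij}*(e_j+v_j)-\alpha\eta_{ij}+\iota_{ij},\tag{17}$$

where

$$\iota_{ij}(t)=\sum_u(M_j^t)_{iu}\big(y_{uj}(0)-x_{j,0}\big)+\alpha\sum_{s>t}p_{ij}(s)S_j(t-s).$$

We have $\|\iota_{ij}(t)\|\le\Pr(T_{ij}>t)(Y_j+h\sigma_j)$. By (3) and $\gamma^t\Pr(T_{ij}>t)\le2$,

$$\|\iota_{ij}\|_*\le2\sqrt{\alpha\mu\tau}\,(Y_j+h\sigma_j),\qquad\|p_{ij}*v_j\|_*\le2\|v_j\|_*.$$

Every epoch that begins in $(t-s,t]$, except possibly the current one, lies entirely in that interval. Hence

$$\|e_j(t)-e_j(t-s)\|\le d_j(t)+\frac1m\sum_{u=0}^{s-1}d_j(t-u).$$

Averaging over $s$ with weights $p_{ij}(s)$ and using (3), we get

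$$\|p_{ij}*e_j-e_j\|_*\le(1+2\tau/m)\|d_j\|_*.$$

Assumption 2 gives $\|\varepsilon_i\|_*\le\sum_jL_{ij}\|y_{ij}-x_{\star,j}-e_j\|_*$. Let $B^2=\sum_i(\sum_jL_{ij}n_{ij})^2$. Taking the Euclidean norm over $i$, we find

$$\|\varepsilon\|_*\le L\Big[(1+2\tau/m)\|d\|_*+2\|v\|_*+2\sqrt{\alpha\mu\tau}\,(\|Y\|+h\|\sigma\|)\Big]+\alpha BZ.\tag{18}$$

*Step 4: closing the loop.* Insert (14)–(16) into (18). Since $U\le\|e_0\|+\sqrt6\,\|\varepsilon\|_*/\mu$, condition (4) yields

$$U\le Cc_0U+CR+\frac{CZ}\mu\big(\alpha B+(1-\theta)Lh\|g\|\big).$$

The number $U$ is finite, and $C$ does not depend on $c_0\le1/4$. Choose $c_0$ with $Cc_0\le1/2$. The error bound then follows from $\mathbb E\|e_K\|^2\le\lambda^{-K}U^2$.

Finally, apply the argument to an arbitrary deterministic sequence of orders, with $n_{ij}=m\sigma_j$. Then $\lambda^{-K}U^2$ is bounded independently of $K$ and of the orders. By (13), $e_K$ is uniformly bounded. The terms of the last epoch in (14) show the same for $\Delta(t)$. The inner iterates and the transmitted actions are therefore bounded, and so are the estimates by (2). ∎

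### D Proof of Theorem 2

The map $x\mapsto(\mu/L)\Lambda|x|$ is $\mu$-Lipschitz, so $F$ is $\mu$-strongly monotone. Assumption 2 holds because $\mu/L\le1/3$ and $2\mu+(\mu/L)L_{ii}\le3\mu\le L_{ii}$. Clearly $x_\star=g=0$.

For a uniformly bounded random sequence $u$, let $[u]$ be a fixed Banach limit of $\mathbb Eu(t)$. This functional is linear, positive and shift-invariant, and it lies between the lower and upper limits. It is continuous in the supremum norm, so $[p_{ij}*u]=[u]$. If $\mathbb Eu(t)$ is periodic, $[u]$ is its average. By Lemma 3, all sequences below are uniformly bounded.

*Step 1: oscillation creates bias.* This step holds for any ordering rule. With the notation of Appendix C, let $z=e+v$. There is no projection, so for $t\ge0$,

$$z(t+1)=z(t)-\alpha\Delta(t),\qquad y_{ij}=p_{ij}*z_j-\alpha\eta_{ij}+\iota_{ij},\tag{19}$$

and $\iota_{ij}(t)\to0$ uniformly. In particular, $[y_{ij}]=[z_j]-\alpha[S_j]$ does not depend on $i$.

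Define $V_i=\sum_jL_{ij}[\,|y_{ij}|\,]$. We have $\Delta_i=2\mu y_{ii}-(\mu/L)\sum_jL_{ij}|y_{ij}|$, and $[\Delta_i]=0$ by (19). Since $2\mu\le\frac23L_{ii}$ and $\mu/L\le\frac13$,

$$[\,|\Delta_i|\,]\le V_i,\qquad[y_{ii}]=\frac{V_i}{2L}.\tag{20}$$

Also $|z_i(t)-e_i(t)|\le\alpha\sum_{s=1}^m|\Delta_i(t-s)|$, so $[\,|z_i-e_i|\,]\le hV_i\le V_i/(4L)$. Therefore

$$[e_i]\ge\frac{V_i}{4L}\qquad\text{whenever }[S_i]=0.\tag{21}$$

*Step 2: the size of $\eta$.* Let $X=\sum_\ell q_\ell\zeta_\ell$, where $\zeta$ is a uniform arrangement of $m/2$ signs $+1$ and $m/2$ signs $-1$. We may assume $\sum_\ell q_\ell=0$. Then $\mathbb EX^2=\frac m{m-1}\|q\|^2$, and $X$ is twice the sum of $m/2$ entries of $q$ drawn without replacement.

By [19, Theorem 4], the expectation of a continuous convex function of such a sum is at most its value under sampling with replacement. Hence

$$\mathbb EX^4\le16\big(\tfrac12+\tfrac34\big)\|q\|^4\le20(\mathbb EX^2)^2.$$

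This inequality is preserved under sums of independent centered variables, so it holds for $\eta_{ij}(t)$ under RR and MS. Hölder's inequality gives $\mathbb E|\eta_{ij}(t)|\ge(\mathbb E\eta_{ij}(t)^2/20)^{1/2}$. The maximum and average bounds of Lemma 2 then give

$$[\,|\eta_{ij}|\,]\ge c_2\,\sigma_j\sqrt{m\Phi_{ij}},\qquad c_2=\frac1{320\sqrt{20}}.\tag{22}$$

*Step 3: feedback cannot cancel $\eta$.* Let $W$ be the least multiple of $2m$ with $W\ge32(m+\tau)/c_2^2$. Define $\mathcal Au(t)=W^{-1}\sum_{s=0}^{W-1}u(t-s)$.

For MS, $\mathcal AS_j=0$. For RR, (10) with a uniform delay gives $\mathbb E(\mathcal AS_j)^2\le m^2\sigma_j^2/W$. Since $\mathcal A\eta_{ij}=p_{ij}*\mathcal AS_j$, the lower bound in (7) shows that $[\,|\mathcal A\eta_{ij}|\,]$ is at most half the right side of (22) in both cases.

By (19) and (20), $[\,|z_j-\mathcal Az_j|\,]\le\alpha WV_j$. Applying $I-\mathcal A$ to the second identity in (19) therefore gives

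$$\tfrac12c_2\,\alpha\sigma_j\sqrt{m\Phi_{ij}}\le\alpha WV_j+2[\,|y_{ij}|\,].$$

Multiply by $L_{ij}$, sum over $j$, and take the norm over $i$:

$$\tfrac12c_2\,\alpha\sqrt m\,\Gamma\le(\alpha WL+2)\|V\|\le C\|V\|,$$

where the last step uses (4). For RR and MS, $\mathbb ES(t)=0$. Thus (21) yields

$$\limsup_{k\to\infty}\mathbb E\|e_k\|^2\ge\|[e]\|^2\ge\frac{\|V\|^2}{16L^2}\ge c\,\frac{m\alpha^2\Gamma^2}{L^2}.\qquad\blacksquare$$

### E Proofs of Lemma 4 and Theorem 3

*Lemma 4.* Each $p_{ij}(s)$ is at most $w\max_ua_{uj}$, which gives the upper bound in (7). By Markov's inequality, $\Pr(T_{ij}\le2\tau)\ge1/2$. The integers in $[1,2\tau]$ are covered by at most $1+2\tau/m$ blocks of length $m$. By Cauchy–Schwarz, $T_{ij}$ and $T_{ij}'$ fall in the same block with probability at least $1/(4+8\tau/m)$. This gives the lower bound.

For $1\le n<m$, let $u=w/(e^{\mathrm i\pi n/m}-1)$. Then $mw/(\pi n)\le|u|\le mw/(2n)$. If $mw\|H_j\|\le1$, the formula for $p_{ij}$ in Appendix A gives

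$$\mathbb Ee^{-\mathrm i\pi nT_{ij}/m}=\big(u(I+uH_j)^{-1}a^j\big)_i=\sum_{s\ge1}u^s\big((-H_j)^{s-1}a^j\big)_i.$$

The matrix $-H_j$ is $A$ minus a diagonal matrix. Expanding its powers as sums over walks, we find

$$\big((-H_j)^{s-1}a^j\big)_i=\begin{cases}0,&s<r_{ij},\\(A^{s})_{ij}>0,&s=r_{ij}.\end{cases}\tag{23}$$

Hence, if $mw$ is small enough in terms of $A$, the modulus of the series lies between $\frac12$ and $2$ times $(A^{r_{ij}})_{ij}|u|^{r_{ij}}$. Squaring and summing over $n$ with weights $n^{-2}$ proves (8). ∎

*Theorem 3.* We have $\alpha\tau=\tau_0/\beta=c_0\mu/(2L^2)$ and $mw=\beta h$. So Assumption 4, condition (4) and $mw\le\min\{1,1/C_A\}$ all hold if $h_0$ is small enough. By Lemma 4, $\max_{L_{ij}>0}\Phi_{ij}$ has order $h$ for RR and $h^{2r}$ for MS, with constants depending only on $A,\Lambda,\mu$.

Since $m\alpha^2=h^2/m$, the upper bounds follow from Theorem 1 and (5). For $\sigma=\mathbf 1$, we have $\Gamma^2\ge L_{ij}^2\Phi_{ij}$ for every pair, so Theorem 2 gives the matching lower bounds. The stated choice of $h$ makes the transient at most $CR^2(mK)^{-2r-2}$. ∎

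### F Proof of Theorem 4

Choose $(i,j)$ with $L_{ij}>0$ and $r_{ij}=r$. Let $\sigma$ be the $j$th coordinate vector, and take $h_1\le h_0$. In this proof, $c'$ and $C'$ denote positive constants depending only on $A,\Lambda,\mu$. Let $\partial u(t)=u(t+1)-u(t)$.

By its definition, $\eta_{\cdot j}$ satisfies

$$\partial\eta_{\cdot j}=-wH_j\eta_{\cdot j}+wa^jS_j.$$

Since $|S_j|\le m$ and $|\eta_{uj}|\le m$ for all $u$, we have $\|\partial\eta_{\cdot j}\|\le C'mw$. Repeated use of the recursion and (23) gives

$$\partial^r\eta_{ij}=(-w)^r(H_j^r\eta_{\cdot j})_i+w^r(A^r)_{ij}S_j.$$

Take one more difference. Whatever the order, $|\partial S_j|=|\xi_j|=1$. If $h_1$ is small enough, then at every time

$$|\partial^{r+1}\eta_{ij}|\ge w^r\big((A^r)_{ij}-C'mw\big)\ge c'w^r.$$

Now apply $\partial^{r+1}$ to the second identity in (19) and use (20):

$$c'\alpha w^r\le2^{r+1}[\,|y_{ij}|\,]+2^r\alpha V_j\le C'(V_i+V_j).\tag{24}$$

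Choose $s\ne j$ with $L_{sj}>0$, taking $s=i$ if $i\ne j$. Since $[y_{sj}]=[y_{jj}]$, (20) gives $V_s\ge L_{sj}V_j/(2L)$. As $i\in\{s,j\}$, inequality (24) implies $V_s\ge c'\alpha w^r$.

Player $s$ has no sampling noise, so $S_s=0$ and (21) applies. With $w=\beta\alpha$, we conclude that

$$\limsup_{k\to\infty}\mathbb E\|x_k-x_\star\|^2\ge[e_s]^2\ge c_1\alpha^{2r+2}.\qquad\blacksquare$$

## References

[1] J. Hu, C. Sun, B. Chen, J. Wang, and Z. Wang, "Random reshuffling-based distributed Nash equilibrium seeking," arXiv:2604.02858, 2026.

[2] M. Ye and G. Hu, "Distributed Nash equilibrium seeking by a consensus based approach," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] F. Salehisadaghiani, W. Shi, and L. Pavel, "Distributed Nash equilibrium seeking under partial-decision information via the alternating direction method of multipliers," *Automatica*, vol. 103, 2019.

[4] B. Franci and S. Grammatico, "Stochastic generalized Nash equilibrium seeking under partial-decision information," *Automatica*, vol. 137, 2022.

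[5] K. Emmanouilidis, "Random reshuffling: General analysis and improved rates," arXiv:2612.42798.

[6] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," in *NeurIPS*, 2020.

[7] A. Das, B. Schölkopf, and M. Muehlebach, "Sampling without replacement leads to faster rates in finite-sum minimax optimization," in *NeurIPS*, 2022.

[8] S. Rajput, A. Gupta, and D. Papailiopoulos, "Closing the convergence gap of SGD without replacement," in *ICML*, 2020.

[9] J. Cha, J. Lee, and C. Yun, "Tighter lower bounds for shuffling SGD: Random permutations and beyond," in *ICML*, 2023.

[10] J. Li, "Centered permutation prefixes for SGD with random reshuffling: Sharp rates, Hölder geometry, and composite proximal extensions," arXiv:2609.04578, 2026.

[11] S. Rajput, K. Lee, and D. Papailiopoulos, "Permutation-based SGD: Is random optimal?" in *ICLR*, 2022.

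[12] J. Chae, C. Yun, and D. Kim, "Stochastic extragradient with flip-flop shuffling & anchoring: Provable improvements," in *NeurIPS*, 2024.

[13] L. Shaw and P. A. Whalley, "Randomised splitting methods and stochastic gradient descent," arXiv preprint, 2025.

[14] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, 2017.

[15] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[16] K. Mishchenko, A. Khaled, and P. Richtárik, "Proximal and federated random reshuffling," in *ICML*, 2022.

[17] J. Qiu, X. Li, and A. Milzarek, "A new random reshuffling method for nonsmooth nonconvex finite-sum optimization," arXiv:2312.01047.

[18] P. Zinterhof, "Über einige Abschätzungen bei der Approximation von Funktionen mit Gleichverteilungsmethoden," *Sitzungsber. Österr. Akad. Wiss. Math.-Natur. Kl. II*, vol. 185, 1976.

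[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
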